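\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rad}{\hat{\mathfrak{R}}_n}
\newcommand{\rn}{\mathfrak{r}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\mathrm{pen}}

\title{The tightest function transformation for adversarial risk bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tree transformation of Khim and Loh bounds the adversarial risk of a neural network without changing the order of its Rademacher complexity, but it can be very loose. We determine how tight a transformation can be if it is to generalize in this way, for $\ell_\infty$ perturbations and networks with bounded $\ell_\infty$-operator norms. We introduce the \emph{cover transformation}, a linear programming refinement of the tree transformation. For fixed depth, norms and accuracy, it gives uniform adversarial risk bounds from $O(\log m)$ samples in dimension $m$, at any width. The same holds for the optimal layerwise convex relaxation, and hence for the certificates of Wong and Kolter and of CROWN. Conversely, any transformation that gives uniform risk bounds from polylogarithmically many samples inherits every gap of the cover transformation on ReLU networks with one hidden layer. The converse is unconditional and allows unlimited computation.
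\end{abstract}

\section{Introduction}

Accurate neural networks can be made to err by very small changes to their inputs \citep{szegedy}. The usual response is to train against the worst perturbation in an $\ell_\infty$-ball \citep{madry}. Since that perturbation is hard to find, certified methods replace the worst-case output by an upper bound. These bounds range from interval propagation \citep{gowal} through linear relaxations \citep{wong,zhang,salman} to semidefinite programs \citep{raghunathan} and exact search. Each certifies the training data. One still has to ask what it says about unseen data.

\citet{khim} approached this question through function transformations. They replace a network $f$ by a function $Tf$ whose ordinary loss dominates the adversarial loss of $f$, and they bound the Rademacher complexity of the transformed class by the method of \citet{golowich}. Their bound is governed by the product of the $\ell_\infty$-operator norms of the layers and does not involve the width. However, their \emph{tree transformation} gives the adversary a separate perturbation on every path through the network, so it misses all cancellation between paths. \citet{yin} treat a semidefinite surrogate for one hidden layer under different norm constraints.

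Later work turned to the exact adversarial loss. The general bounds of \citet{awasthi}, \citet{xiao26} and \citet{mustafa} grow polynomially with the width or the dimension. \citet{xiao24} obtain logarithmic dependence in terms of the entrywise $\ell_1$-norms of the weight matrices, which can exceed the operator norms by a factor of the width. These results leave open how far the method of function transformation can go. Which transformations generalize as the tree transformation does, and is there a tightest one?

In this paper, we give an answer. In the \emph{cover transformation} $\Lambda$, the adversary may use random perturbations and may couple them differently at different units, but all units must agree on the distribution of each value they read. We prove two results.
\begin{enumerate}
\item At any fixed depth, the Rademacher complexity of the cover transformation is at most a constant multiple of the usual width-free bound, plus an arbitrarily small additive term. The same holds for the optimal layerwise convex relaxation of \citet{salman} (Theorem~\ref{thmUpper}).
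\item No tighter transformation generalizes. Take any ReLU network with one hidden layer and any input. A transformation with polylogarithmic sample complexity must be as loose as $\Lambda$ on some replica of that network, although the replica has nearly the same true worst-case output (Theorem~\ref{thmLower} and Corollary~\ref{corOptimal}).
\end{enumerate}
The looseness of linear programming certificates is usually regarded as the price of efficient computation. Our results show that it is also the price of nearly dimension-free uniform risk bounds.

The closest ideas come from outside learning theory. For one hidden layer, $\Lambda$ is the basic linear program of a constraint satisfaction problem, and its description by graph covers follows \citet{vontobel}. \citet{yoshida} proved that this program is optimal among constant-time algorithms, and \citet{fei} proved an analogue for multi-pass streaming. Our converse is a statistical counterpart of these theorems. It needs a different construction, because one set of inputs must admit all labelings. Our upper bound uses the known principle that linear programs can be approximated by local algorithms \citep{kuhn} and by graph neural networks \citep{chen}.

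Section~\ref{secSetup} fixes the setting, and Section~\ref{secMain} states the results. Section~\ref{secExt} comments on extensions and computation. Sections~\ref{secUpper} and~\ref{secLower} contain the proofs, and Section~\ref{secDisc} discusses limitations. The standard results that we quote are collected in Appendix~\ref{appAux}.

\textbf{Notation:} For a matrix $A$, the norm $\|A\|_\infty$ is the largest $\ell_1$-norm of a row. We write $[q]=\{1,\dots,q\}$, and $\phi(t)=t_+$ is the ReLU. The Wasserstein distance on $\R$ is $W_1$. Expectations over finite sets are uniform unless a measure has been specified.

\section{Problem setup}
\label{secSetup}

We observe i.i.d.\ pairs $(x_1,y_1),\dots,(x_n,y_n)$ in $\R^m\times\{\pm1\}$. Perturbations lie in $B(\eps)=[-\eps,\eps]^m$, where $\eps>0$.

\subsection{Risk and losses}

A loss $\ell:\R\times\{\pm1\}\to[0,1]$ is \emph{monotonic} if $\ell(\cdot,+1)$ is nonincreasing and $\ell(\cdot,-1)$ is nondecreasing. The adversarial risk is
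\[
R_{\mathrm{rob}}(\ell,f)=\E\sup_{w\in B(\eps)}\ell(f(x+w),y).
\]
A \emph{transformation} $\Phi$ assigns a function $\Phi f(x,y)$ to each network $f$. It may depend on the weights of $f$. We specify our transformations by an upper value $\Phi_+f(x)$, and we set
\[
\Phi_-f=-\Phi_+(-f),\qquad \Phi f(x,-1)=\Phi_+f(x),\qquad \Phi f(x,+1)=\Phi_-f(x).
\]
The supremum transformation is given by $\Psi_+f(x)=\sup_{w\in B(\eps)}f(x+w)$. If $\Phi_+\ge\Psi_+$, then $R_{\mathrm{rob}}(\ell,f)\le\E\,\ell(\Phi f(x,y),y)$ for every monotonic loss.

\subsection{Function classes and Rademacher complexity}

Fix nondecreasing $1$-Lipschitz activations $s_1,\dots,s_d$ with $s_l(0)=0$. Let $\F$ consist of the scalar-valued networks
\[
f(x)=A^{(d+1)}s_d\bigl(A^{(d)}\cdots s_1(A^{(1)}x)\bigr),\qquad \|A^{(l)}\|_\infty\le\alpha_l,
\]
of arbitrary widths, and let $\alpha=\prod_l\alpha_l$. We regard the input coordinates as the units of layer $0$. The weight from unit $u$ to unit $v$ is $a_{vu}$, and the output weight of a unit $v$ in layer $d$ is $c_v$. The pre-activation of a hidden unit $v$ is $p_v(x)$.

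The empirical Rademacher complexity of the transformed class is
\[
\rad(\Phi\F)=\frac1n\E_\sigma\sup_{f\in\F}\sum_{i=1}^n\sigma_i\,\Phi f(x_i,y_i),
\]
where the $\sigma_i$ are independent uniform signs. Our benchmark is the complexity of linear functions with $\ell_1$-norm at most one:
\[
\rn=\frac1n\E_\sigma\Bigl\|\sum_{i=1}^n\sigma_ix_i\Bigr\|_\infty
\le\min\Bigl\{\frac{\max_i\|x_i\|_2}{\sqrt n},\ \max_i\|x_i\|_\infty\sqrt{\frac{2\log 2m}{n}}\Bigr\}.
\]

\section{Main results}
\label{secMain}

\subsection{The cover transformation and neural networks}

The tree transformation can be described by intervals. Give input $k$ the interval $[x_k-\eps,x_k+\eps]$. Give a hidden unit $v$ in layer $l$ the range of $s_l(\sum_ua_{vu}t_u)$ as each $t_u$ runs over the interval of $u$. Then $T_+f(x)$ is the maximum of $\sum_vc_vt_v$ over the intervals of layer $d$. We refine this by replacing intervals with distributions.

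\begin{definition}
A \emph{local attack} on $f$ at $x$ assigns a probability law $\mu_v$ on $\R$ to each unit, subject to two conditions. For an input $k$, the law $\mu_k$ is supported on $[x_k-\eps,x_k+\eps]$. For a hidden unit $v$ in layer $l$, there is a coupling $(X_u)$ of the laws $\mu_u$ of layer $l-1$, which may depend on $v$, such that $s_l(\sum_ua_{vu}X_u)$ has law $\mu_v$. The \emph{cover transformation} is
\[
\Lambda_+f(x)=\sup_{\text{local attacks}}\ \sum_vc_v\int t\,d\mu_v(t).
\]
\end{definition}

We also treat the optimal layerwise convex relaxation of \citet{salman}.

\begin{definition}
The \emph{envelope transformation} $E$ is defined by induction on depth, starting from $E_+=\Psi_+$ for linear functions. For a hidden unit $v$, let $I_v=[E_-p_v(x),E_+p_v(x)]$. Then $E_+f(x)$ is the maximum of $\sum_vc_vz_v$ subject to $|z_k-x_k|\le\eps$ for all inputs $k$ and
\[
\Bigl(\sum_ua_{vu}z_u,\ z_v\Bigr)\in\operatorname{conv}\{(t,s_l(t)):t\in I_v\}
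\]
for all units $v$ in each hidden layer $l$.
\end{definition}

\begin{proposition}
\label{propOrder}
We have $\Psi_+\le\Lambda_+\le T_+$ and $\Psi_+\le E_+\le T_+$. If $d=1$, then $\Lambda_+\le E_+$.
\end{proposition}

For an example, consider the network
\begin{equation}
\label{eqnExample}
f(x)=\phi(x_1-x_2)-\phi(x_1-x_2)
\end{equation}
at $x=0$. Here $\Psi_+f=0$, $T_+f=2\eps$ and $E_+f=\eps$. Let both inputs be uniform on $\{\pm\eps\}$, coupled to be opposite at the first unit and equal at the second. This shows that $\Lambda_+f=\eps$. By contrast, the network $\phi(x_1)-\phi(x_1)$ has $\Lambda_+f=0$ and $E_+f=\eps/2$ at the origin.

Our first theorem bounds the complexity of both transformations.

\begin{theorem}
\label{thmUpper}
For every $d$ and $\eta>0$, there is a constant $C=C(d,\eta)$ such that, for $\Phi\in\{\Lambda,E\}$ and every sample,
\[
\rad(\Phi\F)\le\alpha\Bigl(\eta\eps+C\rn+\frac{C\eps}{\sqrt n}\Bigr).
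\]
\end{theorem}

\begin{corollary}
\label{corRisk}
Let $\ell$ be a monotonic $1/\gamma$-Lipschitz loss, and let $\Phi\in\{\Lambda,E\}$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
R_{\mathrm{rob}}(\ell,f)\le\frac1n\sum_{i=1}^n\ell(\Phi f(x_i,y_i),y_i)
+\frac{2\alpha}{\gamma}\Bigl(\eta\eps+C\rn+\frac{C\eps}{\sqrt n}\Bigr)+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
\end{corollary}

These results are proved in Section~\ref{secUpper}.

\begin{remark}
Corollary~\ref{corRisk} remains true when $\Phi$ is replaced in the empirical term by any looser certificate. It therefore applies to the certificates of \citet{wong} and \citet{zhang}, which are at most as tight as $E$ \citep{salman}.
\end{remark}

\subsection{Optimality of the cover transformation}

We ask very little of a competing transformation. In particular, it need not dominate $\Psi$ pointwise or be computable.

\begin{definition}
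\label{defGen}
A transformation $\Phi$ \emph{generalizes} if the following holds for ReLU networks with $d=1$. For all $\alpha_1,\alpha_2,R$ and every monotonic Lipschitz loss $\ell$, there are sample sizes $n=n(m)$ with $\log n\le(\log m)^{o(1)}$ such that, for every distribution on $[-R,R]^m\times\{\pm1\}$, with probability at least $1/2$,
\[
R_{\mathrm{rob}}(\ell,f)\le\frac1n\sum_{i=1}^n\ell(\Phi f(x_i,y_i),y_i)+\frac12\qquad\text{for all }f\in\F.
\]
\end{definition}

Polylogarithmic sample sizes are allowed. By Corollary~\ref{corRisk}, the transformations $\Lambda$, $E$ and $T$ generalize with $n=O(\log m)$.

No transformation that is loose on some network can be optimal on that very network, since a competitor could treat it as a special case. We therefore compare transformations on larger versions of the same network. Let
\begin{equation}
\label{eqnShallow}
f(x)=\sum_{j=1}^Jc_j\,\phi\Bigl(\sum_{k=1}^{m_0}a_{jk}x_k\Bigr),\qquad c\ne0.
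\end{equation}

\begin{definition}
Let $\Omega$ be a finite probability space. For each $j$, let $\nu_j$ be a law on $\Omega^{m_0}$ whose marginals all equal the measure of $\Omega$. The associated \emph{cover} of $(f,x)$ is the network
\[
\tilde f(\tilde x)=\sum_jc_j\,\E_{(\omega_k)\sim\nu_j}\,\phi\Bigl(\sum_ka_{jk}\tilde x_{(k,\omega_k)}\Bigr)
\]
on $\R^{[m_0]\times\Omega}$, together with the point $\tilde x_{(k,\omega)}=x_k$.

A pair $(f',x')$ is an \emph{$\eta$-replica} of $(f,x)$ if the following steps turn it into a cover. Delete some hidden units that vanish on $x'+B(\eps)$. Delete some input coordinates, changing each remaining pre-activation by at most $\eta/\|c\|_1$ on $x'+B(\eps)$. Merge identical hidden units.
\end{definition}

A replica thus uses the same units as $f$, in the same proportions, wired to many copies of each input.

\begin{proposition}
\label{propReplica}
If $(f',x')$ is an $\eta$-replica of $(f,x)$, then
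\[
|\Lambda_+f'(x')-\Lambda_+f(x)|\le\eta,\qquad |T_+f'(x')-T_+f(x)|\le\eta,\qquad \Psi_+f'(x')\ge\Psi_+f(x)-\eta.
\]
\end{proposition}

Up to $\eta$, the true worst-case output of a replica therefore lies between $\Psi_+f(x)$ and $\Lambda_+f(x)$. Our second theorem says that both extremes can occur in an arbitrary pattern on a large set of inputs.

\begin{theorem}
\label{thmLower}
Let $f$ be as in \eqref{eqnShallow}, let $x\in\R^{m_0}$, and let $\eps,\eta>0$. There are constants $\alpha_1,\alpha_2,R,\kappa>0$ with the following property. For all sufficiently large $m$, there is a set $\mathcal X\subseteq[-R,R]^m$ with
\[
|\mathcal X|\ge\exp\bigl((\log m)^{\kappa}\bigr),
\]
and for every $S\subseteq\mathcal X$ there is a one-hidden-layer ReLU network $f_S\in\F$ of width $m^{O(1)}$, such that $(f_S,x')$ is an $\eta$-replica of $(f,x)$ for all $x'\in\mathcal X$, and
\begin{align*}
\Psi_+f_S(x')&\ge\Lambda_+f(x)-\eta&&\text{if }x'\in S,\\
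f_S(x'+B(\eps))&\subseteq[\Psi_-f(x)-\eta,\ \Psi_+f(x)+\eta]&&\text{if }x'\in\mathcal X\setminus S.
\end{align*}
\end{theorem}

\begin{corollary}
\label{corOptimal}
Suppose $\Phi$ generalizes. For every $f$ as in \eqref{eqnShallow}, every $x$ and every $\eta>0$, there is an $\eta$-replica $(f',x')$ with
\[
f'(x'+B(\eps))\subseteq[\Psi_-f(x)-\eta,\ \Psi_+f(x)+\eta]
\qquad\text{and}\qquad
\Phi f'(x',-1)\ge\Lambda_+f(x)-2\eta.
\]
\end{corollary}

These results are proved in Section~\ref{secLower}. By Proposition~\ref{propReplica}, the choice $\Phi=\Lambda$ shows that $\Lambda_+f(x)$ cannot be replaced by any larger number in Corollary~\ref{corOptimal}. Thus the cover transformation is the exact threshold for every $(f,x)$.

\begin{remark}
Apply Corollary~\ref{corOptimal} to \eqref{eqnExample}. For any transformation that generalizes, we obtain a network that stays within $\eta$ of zero on the whole ball, while the transformation reports at least $\eps-2\eta$. This is essentially half the value reported by the tree transformation. Hence no certificate that estimates the variation of the output to within a constant factor can generalize. In particular, the exact adversarial loss does not.
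\end{remark}

\section{Extensions and computation}
\label{secExt}

Theorem~\ref{thmUpper} extends to the other settings of \citet{khim}. With $K$ classes, the adversarial margin is at least $\min_{k\ne y}\Phi_-(f_y-f_k)$, and each $f_y-f_k$ has norm product at most $2\alpha$. The complexity of a minimum or maximum is at most the sum of the complexities \citep{mohri}. Splitting the sample by label therefore costs a factor of at most $2K^2$ in total. In regression, the adversarial absolute error is at most $\max\{(\Phi_+f-y)_+,(y-\Phi_-f)_+\}$, and the same argument applies to bounded, nondecreasing Lipschitz functions of this error.

The proof of Theorem~\ref{thmUpper} is also an algorithm. It approximates $\Lambda_+f(x)$ to within $\eta\alpha\eps$ by a bounded number of gradient steps, each of which is one pass over the weights. For fixed $d$ and $\eta$, the running time is linear in the size of the network.

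\section{Risk bound proofs}
\label{secUpper}

\subsection{Cover and envelope transforms}

\begin{proof}[Proof of Proposition~\ref{propOrder}]
The activations produced by a true perturbation define a local attack consisting of point masses. By induction on depth, they are also feasible for $E$. This gives the lower bounds. By induction on the layer, the support of $\mu_v$ and every feasible $z_v$ lie in the tree interval of $v$. This gives the upper bounds. If $d=1$, the pre-activation of $v$ lies in $I_v$ under every coupling, so the means of a local attack are feasible for $E$.
\end{proof}

\subsection{Rademacher complexity proofs}

We may assume $\eps=\alpha_1=\dots=\alpha_{d+1}=1$. To see this, divide the inputs by $\eps$ and $A^{(l)}$ by $\alpha_l$, and replace $s_l(t)$ by $s_l(\beta_lt)/\beta_l$, where $\beta_l=\eps\alpha_1\cdots\alpha_l$. This divides $f$ and its transforms by $\alpha\eps$, and it divides $\rn$ by $\eps$.

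Call a class $\mathcal H$ of functions on $\R^m$ \emph{tame} if, for every sample,
\[
\frac1n\E_\sigma\sup_{h\in\mathcal H}\Bigl|\sum_i\sigma_ih(x_i)\Bigr|\le C\bigl(\rn+n^{-1/2}\bigr),
\]
where $C$ depends only on $d$ and the accuracy under consideration. The coordinate functions and the constant $1$ form a tame class. Tameness is preserved by three operations: the union of two classes, linear combinations with bounded $\ell_1$-norm, and composition with a fixed Lipschitz function of boundedly many arguments. The last of these follows from Lemma~\ref{lemMaurer}. In particular, $\F$ and the class of all pre-activations are tame.

The next lemma shows that values of suitably weighted convex programs are nearly tame, however many variables they have.

\begin{lemma}
\label{lemSaddle}
Fix $Q$, $B$, $\eta>0$, a tame class $\mathcal H$, and a finite list of nonempty compact convex subsets of $\R^Q$. Consider all functions
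\[
V(x)=\max_{z_i\in Z_i}\ \min_{\zeta_j\in Y_j}\ \sum_i\pi_i\langle g_i(x),z_i\rangle+\sum_j\pi'_j\Bigl\langle\zeta_j,\ b_j(x)-\sum_iK_{ji}z_i\Bigr\rangle,
\]
where $i$ and $j$ range over arbitrary finite sets and the following hold. The sets $Z_i,Y_j$ belong to the list. The coordinates of $g_i$ and $b_j$ belong to $\mathcal H$ and are bounded by $B$. The positive weights $\pi_i,\pi'_j$ and the matrices $K_{ji}$ do not depend on $x$, and
\[
\sum_i\pi_i\le B,\qquad\sum_j\pi'_j\le B,\qquad\sum_i\|K_{ji}\|\le B,\qquad\sum_j\pi'_j\|K_{ji}\|\le B\pi_i .
\]
Then there is a tame class that contains a uniform $\eta$-approximation of every such $V$.
\end{lemma}

\begin{proof}
Write $\mathcal L(z,\zeta)$ for the payoff. Use the inner products $\sum_i\pi_i\langle z_i,z_i'\rangle$ and $\sum_j\pi'_j\langle\zeta_j,\zeta'_j\rangle$. Start from the projections of zero, and take simultaneous projected gradient steps of size $\beta$:
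\begin{align*}
z_i&\leftarrow\operatorname{proj}_{Z_i}\Bigl(z_i+\beta g_i(x)-\beta\sum_j\frac{\pi'_j}{\pi_i}K_{ji}^{\top}\zeta_j\Bigr),\\
\zeta_j&\leftarrow\operatorname{proj}_{Y_j}\Bigl(\zeta_j-\beta b_j(x)+\beta\sum_iK_{ji}z_i\Bigr).
\end{align*}
The diameters of the domains and the norms of the gradients are bounded in terms of $Q$, $B$ and the list. By Lemma~\ref{lemOGD}, we can choose $\beta$ and a number of steps $t_0$, depending only on these data and $\eta$, so that both players have average regret at most $\eta$. If $\bar z,\bar\zeta$ are the average iterates, then
\[
V-\eta\le\max_z\mathcal L(z,\bar\zeta)-\eta\le\frac1{t_0}\sum_{t\le t_0}\mathcal L(z^t,\zeta^t)\le\min_\zeta\mathcal L(\bar z,\zeta)+\eta\le V+\eta .
\]
Each update forms linear combinations of bounded $\ell_1$-norm and applies one of finitely many Lipschitz maps on $\R^Q$. So the coordinates of the iterates, over all admissible programs, form a bounded tame class. The average payoff is an $\ell_1$-bounded combination of products of two bounded tame functions. Since multiplication is Lipschitz on bounded sets, the average payoffs form a tame class.
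\end{proof}

We weight each unit by the total weight of its paths to the output. Let $\pi_v=|c_v|$ in layer $d$, and let $\pi_u=\sum_v\pi_v|a_{vu}|$ in lower layers. The weights in each layer sum to at most $1$. Suppose numbers $e_v$ vanish on the inputs and satisfy $e_v\le e'_v+\sum_u|a_{vu}|e_u$ on the hidden units. Summing layer by layer gives
\begin{equation}
\label{eqnTelescope}
\sum_{v\text{ in layer }d}|c_v|e_v\le\sum_{v\text{ hidden}}\pi_ve'_v .
\end{equation}
From now on, we measure the value of each unit relative to its value at $x$. These deviations lie in $[-1,1]$, and a unit $v$ in layer $l$ has the activation
\[
s_v(t)=s_l(p_v(x)+t)-s_l(p_v(x)).
\]

\begin{lemma}
\label{lemCover}
For every $\eta>0$, each function in $\Lambda_+\F$ is uniformly within $\eta$ of a member of one tame class.
\end{lemma}

\begin{proof}
Fix an integer $r$, and let $\Sigma=\{i/r:-r\le i\le r\}$. For a hidden unit $v$, let $u_1,\dots,u_r$ be the predecessors with the largest $|a_{vu}|$, or all predecessors if there are fewer. A \emph{type} is a vector
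\[
\xi=(\xi_{\rm in},\xi_{\rm out},\xi_1,\dots,\xi_r)\in\Sigma^{r+2}.
\]
It records the pre-activation of a unit, its output, and the values of these predecessors.

Our variables are a law $\rho_v$ on types for each unit, and a law $\rho_{vu}$ on pairs $(\xi,t)$ with $t\in\Sigma$ for each edge. Let $\rho^1_{vu}$ and $\rho^2_{vu}$ be the marginals of $\rho_{vu}$, and let $\rho_v^{\rm out}$ be the law of $\xi_{\rm out}$ under $\rho_v$. Put $\delta_{vu}=\|\rho^1_{vu}-\rho_v\|_1$ and $\delta'_{vu}=\|\rho^2_{vu}-\rho_u^{\rm out}\|_1$. Let $\pen_v$ be the sum of
\begin{align*}
\mathrm{(I)}&=\sum_u|a_{vu}|(\delta_{vu}+\delta'_{vu}),&
\mathrm{(II)}&=\sum_\xi\Bigl|\sum_ua_{vu}\sum_tt\,\rho_{vu}(\xi,t)-\xi_{\rm in}\,\rho_v(\xi)\Bigr|,\\
\mathrm{(III)}&=\sum_{i}|a_{vu_i}|\,\E_{\rho_{vu_i}}|t-\xi_i|,&
\mathrm{(IV)}&=\E_{\rho_v}|\xi_{\rm out}-s_v(\xi_{\rm in})|.
\end{align*}
Define
\[
V(x)=\max_\rho\ \sum_vc_v\,\E_{\rho_v}\xi_{\rm out}-3\sum_{v\text{ hidden}}\pi_v\pen_v .
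\]
We claim that
\begin{equation}
\label{eqnSandwich}
-\frac{6d+1}{r}\le V(x)-\bigl(\Lambda_+f(x)-f(x)\bigr)\le\frac d{\sqrt r}.
\end{equation}

For the lower bound, take a local attack and round every quantity to the nearest point of $\Sigma$. Then (I) and (III) vanish, while (II) and (IV) are each at most $1/r$. The output changes by at most $1/r$.

For the upper bound, we build a local attack from arbitrary variables $\rho$, one layer at a time. Put $\mu_k=\rho_k^{\rm out}$ on the inputs, and write $e_u=W_1(\mu_u,\rho_u^{\rm out})$. At a hidden unit $v$, draw $\xi\sim\rho_v$. Conditionally independently given $\xi$, draw $(\xi^u,t_u)\sim\rho_{vu}$ so that $\Pr(\xi^u\ne\xi)=\delta_{vu}/2$. Then draw $X_u\sim\mu_u$, optimally coupled with $t_u$, so that $\E|X_u-t_u|\le e_u+\delta'_{vu}$. Let $\mu_v$ be the law of $s_v(\sum_ua_{vu}X_u)$.

Put $\bar t_u=\E[t_u\mid\xi]$. Replacing $\xi$ by $\xi^u$ in the term for $u$ gives
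\[
\E\Bigl|\sum_ua_{vu}\bar t_u-\xi_{\rm in}\Bigr|\le\mathrm{(II)}+\sum_u|a_{vu}|\delta_{vu}.
\]
For $u=u_i$, we have
\[
\E|t_u-\bar t_u|\le2\E|t_u-\xi_i|\le2\E_{\rho_{vu}}|t-\xi_i|+2\delta_{vu}.
\]
The other predecessors have $|a_{vu}|\le1/r$. By conditional independence, their contribution to $\sum_ua_{vu}(t_u-\bar t_u)$ has second moment at most $1/r$. Since $s_v$ is $1$-Lipschitz, these estimates give
\[
e_v\le\E\Bigl|s_v\Bigl(\sum_ua_{vu}X_u\Bigr)-\xi_{\rm out}\Bigr|\le3\pen_v+r^{-1/2}+\sum_u|a_{vu}|e_u .
\]
Now \eqref{eqnTelescope} proves \eqref{eqnSandwich}.

It remains to check that $V$ has the form in Lemma~\ref{lemSaddle}. Give $\rho_v$ the weight $\pi_v$ and $\rho_{vu}$ the weight $\pi_v|a_{vu}|$, and discard blocks of weight zero. Each block ranges over a fixed simplex. The output term, (III) and (IV) are linear. Their coefficients are bounded constants or fixed bounded Lipschitz functions of $p_v(x)$, so they are tame.

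In (I) and (II), write $-3|t|=\min_{|\zeta|\le3}\zeta t$. This gives a dual block of weight $\pi_v|a_{vu}|$ for each edge, and one of weight $\pi_v$ for each hidden unit. The sums $\sum_i\|K_{ji}\|$ are bounded because $\sum_u|a_{vu}|\le1$. The block $\rho_u$ occurs in dual blocks of total weight at most $3\pi_u$. The block $\rho_{vu}$ occurs in the dual block of its own edge, and, with a factor $a_{vu}$, in the dual block of $v$. So the last condition of Lemma~\ref{lemSaddle} also holds, with $B$ depending only on $d$ and $r$. Taking $r$ large completes the proof.
\end{proof}

\begin{lemma}
\label{lemEnvelope}
For every $\eta>0$, each function in $E_+\F$ is uniformly within $\eta$ of a member of one tame class.
\end{lemma}

\begin{proof}
We use induction on depth. For a linear function, $E_+f-f$ is a constant in $[0,1]$. In general, $0\in I_v\subseteq[-1,1]$ in relative coordinates. For $\lambda\in[0,1]$, let
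\[
h_v^\pm(\lambda)=\max_{t\in I_v}\pm\bigl(s_v(t)-\lambda t\bigr).
\]
The functions
\[
\overline s_v(t)=\min_{\lambda\in[0,1]}\bigl(\lambda t+h_v^+(\lambda)\bigr),\qquad
\underline s_v(t)=\max_{\lambda\in[0,1]}\bigl(\lambda t-h_v^-(\lambda)\bigr)
\]
are $1$-Lipschitz on $\R$. On $I_v$ they are the concave and convex envelopes of $s_v$, because all slopes of $s_v$ lie in $[0,1]$. With every $z_u$ ranging over $[-1,1]$, define
\begin{gather*}
\pen_v=\sum_{\lambda\in\{0,1/r,\dots,1\}}\ \sum_\pm\Bigl(\pm\Bigl(z_v-\lambda\sum_ua_{vu}z_u\Bigr)-h_v^\pm(\lambda)\Bigr)_+,\\
V(x)=\max_z\ \sum_vc_vz_v-\sum_{v\text{ hidden}}\pi_v\pen_v .
\end{gather*}
Feasible points have no penalty, so $V\ge E_+f-f$.

Conversely, given $z$, we construct a feasible $z'$ with the same inputs. Suppose the layers below $v$ are feasible. Then $t'=\sum_ua_{vu}z'_u$ lies in $I_v$, by the definition of $I_v$. Let $z'_v$ be the point of $[\underline s_v(t'),\overline s_v(t')]$ nearest to $z_v$. Rounding $\lambda$ to the grid gives
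\[
|z'_v-z_v|\le\pen_v+\frac1r+\sum_u|a_{vu}||z'_u-z_u|.
\]
By \eqref{eqnTelescope}, we obtain $V\le E_+f-f+d/r$.

Each $h_v^\pm(\lambda)$ is a fixed bounded Lipschitz function of $p_v(x)$ and the two endpoints of $I_v$. By the inductive hypothesis, the endpoints are uniformly close to tame functions, which we clip to $[-1,0]$ and $[0,1]$. So for any $\eta'>0$, all the $h_v^\pm(\lambda)$ may be replaced by tame functions with error at most $\eta'$. This changes $V$ by at most $2(r+1)d\eta'$. Finally, write $-t_+=\min_{\zeta\in[0,1]}(-\zeta t)$ and apply Lemma~\ref{lemSaddle}, with weight $\pi_v$ on the primal and dual blocks of $v$. Choose $r$ large and then $\eta'$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmUpper}]
By Lemmas~\ref{lemCover} and~\ref{lemEnvelope}, both $\Phi_+\F$ and $\Phi_-\F=-\Phi_+\F$ are uniformly within $\eta$ of a tame class $\mathcal H$. Split the Rademacher sum according to the label. By Jensen's inequality, deleting terms cannot increase $\E\sup_{h\in\mathcal H}|\sum_i\sigma_ih(x_i)|$. Hence $\rad(\Phi\F)\le\eta+C(\rn+n^{-1/2})$. Undoing the normalization gives the theorem.
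\end{proof}

\begin{proof}[Proof of Corollary~\ref{corRisk}]
Combine Proposition~\ref{propOrder}, Theorem~\ref{thmUpper} and Lemma~\ref{lemGen}.
\end{proof}

\section{Optimality proofs}
\label{secLower}

The proof of Theorem~\ref{thmLower} has two parts. First, we show that $\Lambda_+f(x)$ is nearly attained by a true attack on a cover built from a finite $2$-group. Second, we let a few input bits select the wiring of a much larger cover. For inputs in $S$, the selected wiring preserves a hidden group-valued quantity, which the adversary can use to carry out that attack. For the other inputs, the wiring mixes rapidly, and the adversary gains nothing from the cover.

\subsection{Covers and $2$-groups}

\begin{proof}[Proof of Proposition~\ref{propReplica}]
The deleted units contribute zero to $\Psi_+$, $\Lambda_+$ and $T_+$. The remaining output weights have $\ell_1$-norm $\|c\|_1$, so deleting the coordinates changes each of these values by at most $\eta$. It therefore suffices to consider a cover. Its units have the same tree intervals as those of $f$, so $T_+$ is unchanged. Any attack or local attack on $f$ can be copied to the cover. Conversely, given a local attack on the cover, set $\mu_k=\E_\omega\mu_{(k,\omega)}$. For unit $j$, mix the couplings of its copies according to $\nu_j$. The marginals of this mixture are the $\mu_k$, so we obtain a local attack on $f$ with the same value.
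\end{proof}

Let $UT_h$ denote the group of $h\times h$ upper triangular matrices over $\FF_2$ with unit diagonal.

\begin{lemma}
\label{lemGroup}
For every $\eta>0$, there are $h\ge2$, elements $g_{jk}\in G=UT_h$ and functions $w_k:G\to[-\eps,\eps]$ such that
\[
\E_{g\in G}\sum_jc_j\,\phi\Bigl(\sum_ka_{jk}\bigl(x_k+w_k(g_{jk}g)\bigr)\Bigr)\ge\Lambda_+f(x)-\eta .
\]
\end{lemma}

\begin{proof}
Take a nearly optimal local attack. For each $k$, let $\bar w_k(1),\dots,\bar w_k(q)$ be independent samples of the perturbation of input $k$. For each $j$, draw $q$ independent samples from the coupling at unit $j$. Match their $k$th coordinates with the list $\bar w_k$ in sorted order. The mean matching error tends to zero as $q\to\infty$. So for some $q$, there are permutations $\pi_{jk}\in S_q$ with
\begin{equation}
\label{eqnFiniteCover}
\E_{i\in[q]}\sum_jc_j\,\phi\Bigl(\sum_ka_{jk}\bigl(x_k+\bar w_k(\pi_{jk}i)\bigr)\Bigr)\ge\Lambda_+f(x)-\frac\eta2 .
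\end{equation}

Write $e=(j,k)$. Consider a finite set $O$, permutations $g_e$ of $O$ that generate a $2$-group, and a map $\lambda:O\to S_q$. Define the defects
\[
D_e(o)=\lambda(g_eo)^{-1}\pi_e\lambda(o).
\]
We claim that the fraction of nontrivial defects can be made smaller than any $\delta>0$. Start with a single point. Let $|D|$ be the least number of transpositions with product $D$; it is invariant under conjugation. If at least a $\delta$ fraction of the defects are nontrivial, then some transposition $\tau$ satisfies $|\tau D_e(o)|<|D_e(o)|$ for at least a $\delta/q^2$ fraction of the pairs $(e,o)$. Let $\chi_e(o)$ be the indicator of these pairs. Pass to $O\times\FF_2$, with
\[
g'_e(o,\beta)=(g_eo,\ \beta+\chi_e(o)),\qquad\lambda'(o,\beta)=\lambda(o)\tau^\beta .
\]
The new permutations lie in the wreath product of $\FF_2$ with the old group, so they generate a $2$-group. The new defect is conjugate to $\tau^{\chi_e(o)}D_e(o)$. Thus the mean length of the defects falls by at least $\delta/q^2$, and the process must stop. This proves the claim.

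If all defects at $o$ are trivial, then $\lambda(g_{jk}o)i=\pi_{jk}\lambda(o)i$ for all $j,k,i$, and $\lambda(o)i$ is uniform when $i$ is. So for small $\delta$, the perturbations $\bar w_k(\lambda(g_{jk}o)i)$, averaged over $(o,i)$, give the value in \eqref{eqnFiniteCover} up to $\eta/2$. Let $G_0$ be the group generated by the $g_e$. Fix the best index $i$ and the best orbit $G_0o$, and put $w_k(g)=\bar w_k(\lambda(go)i)$. This proves the inequality with $G_0$ in place of $G$.

Finally, $G_0$ embeds in some $UT_h$, by the regular representation and Sylow's theorem. Extend $w_k$ by setting $w_k(gg')=w_k(g)$ for $g\in G_0$ and each representative $g'$ of a right coset.
\end{proof}

\subsection{Construction of the replicas}

The next lemma is the main step, and we prove it in Section~\ref{subsecHidden}. A Markov kernel \emph{preserves} a function if no transition of positive probability changes its value. The constants in $O(1)$ may depend on $G$.

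\begin{lemma}
\label{lemHidden}
Let $G=UT_h$ and $\delta\in(0,1)$. There is an integer $b$ such that the following holds for all large even $N$. There are a set $\mathcal C\subseteq\FF_2^N$ with $|\mathcal C|\ge2^{N/2}$ and a finite probability space $\Omega$ with $\log|\Omega|\le N^{O(1)}$, on which $G$ acts by measure-preserving maps. For every $S\subseteq\mathcal C$, there are Markov kernels $Q_{\bm i,\bm\beta}$ on $\Omega$, indexed by $\bm i\in[N]^b$ and $\bm\beta\in\FF_2^b$, for which the measure is stationary. The averages
\[
Q_z=\E_{\bm i}\,Q_{\bm i,(z_{i_1},\dots,z_{i_b})}
\]
have two properties.
\begin{enumerate}
\item[(a)] If $z\in S$, then $Q_z$ preserves a map $\theta:\Omega\to G$ with $\theta(g\omega)=g\theta(\omega)$.
\item[(b)] If $z\in\mathcal C\setminus S$, then $\E_\omega|Q_zF(g\omega)-Q_zF(\omega)|\le\delta$ for all $F:\Omega\to[0,1]$ and $g\in G$.
\end{enumerate}
\end{lemma}

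The point is that $b$ does not grow with $N$, although $S$ is arbitrary.

\begin{proof}[Proof of Theorem~\ref{thmLower}]
Apply Lemma~\ref{lemGroup} with accuracy $\eta/2$, and then Lemma~\ref{lemHidden} with a value of $\delta$ chosen below. Fix $S\subseteq\mathcal C$. For $z\in\mathcal C$, let $\tilde f_z$ be the cover with the following laws $\nu_j$: draw $\omega$ from $\Omega$, and then draw $\omega_k\sim Q_z(g_{jk}\omega,\cdot)$ independently over $k$. Stationarity gives the required marginals.

Suppose $z\in S$. Perturb coordinate $(k,\omega)$ by $w_k(\theta(\omega))$. We have $\theta(\omega_k)=g_{jk}\theta(\omega)$, and $\theta(\omega)$ is uniform on $G$. By Lemma~\ref{lemGroup}, the output is at least $\Lambda_+f(x)-\eta/2$.

Suppose $z\notin S$, and let $w$ be any perturbation. Round its coordinates to a finite grid $\Sigma\subseteq[-\eps,\eps]$, chosen in terms of $f$, $\eps$ and $\eta$ so that the output changes by at most $\eta/4$. For $t\in\Sigma$, let $F_{k,t}(\omega)=\ind\{w_{(k,\omega)}=t\}$. Given $\omega$, the perturbations read by unit $j$ are independent, and the $k$th equals $t$ with probability $Q_zF_{k,t}(g_{jk}\omega)$. By (b), replacing these probabilities with $Q_zF_{k,t}(\omega)$ changes their joint law by at most $m_0|\Sigma|\delta$ in expected total variation. The new law does not depend on $j$. So for small $\delta$, the output is within $\eta/4$ of $\E f(x+W)$ for some random $W\in[-\eps,\eps]^{m_0}$. Hence every perturbed output of $\tilde f_z$ lies within $\eta/2$ of $[\Psi_-f(x),\Psi_+f(x)]$.

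We now combine all the $\tilde f_z$ into one network. Add $2N$ coordinates indexed by $(i,\beta)\in[N]\times\FF_2$. Let $x^z$ equal $x_k$ at $(k,\omega)$ and $R\,\ind\{z_i\ne\beta\}$ at $(i,\beta)$. The network $f_S$ has one hidden unit for each $j$ and each choice of $(\omega_k,\bm i_k,\bm\beta_k)_{k\le m_0}$. This unit has weight $a_{jk}$ on coordinate $(k,\omega_k)$. It has weight $-\lambda$ on each of the $bm_0$ coordinates $(i_{k,l},\beta_{k,l})$, counted with multiplicity. Its output weight is
\[
c_j\,N^{-bm_0}\,\E_\omega\prod_kQ_{\bm i_k,\bm\beta_k}(g_{jk}\omega,\omega_k).
\]
Choose $\lambda>0$ so that $bm_0\lambda\eps\|c\|_1\le\eta/2$. Then choose $R\ge\|x\|_\infty$ so that
\[
\lambda R\ge\max_j\|a_j\|_1(\|x\|_\infty+\eps)+bm_0\lambda\eps .
\]
A unit with some $\beta_{k,l}\ne z_{i_{k,l}}$ vanishes on $x^z+B(\eps)$. The other units form $\tilde f_z$ once the added coordinates are deleted, and this deletion changes the output by at most $\eta/2$. So $(f_S,x^z)$ is an $\eta$-replica with the required outputs.

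The layer norms of $f_S$ are at most $\alpha_1=\max_j\|a_j\|_1+bm_0\lambda$ and $\alpha_2=2^{bm_0}\|c\|_1$. Neither depends on $N$. Given $m$, take the largest even $N$ with $m_0|\Omega|+2N\le m$, pad the inputs with zeros, and put $\mathcal X=\{x^z:z\in\mathcal C\}$. Since $\log|\Omega|\le N^{O(1)}$, the number $N$ is at least a fixed positive power of $\log m$. The width is $J|\Omega|^{m_0}(2N)^{bm_0}=m^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corOptimal}]
Apply Theorem~\ref{thmLower}, and use the uniform distribution on $\mathcal X\times\{-1\}$. Let $\ell(\cdot,+1)=0$. Let $\ell(t,-1)$ be the ramp that rises from $0$ at $t=\Lambda_+f(x)-2\eta$ to $1$ at $t=\Lambda_+f(x)-\eta$. For large $m$, the sample size in Definition~\ref{defGen} is less than $|\mathcal X|/2$. Take a sample on which the risk bound holds, and let $S$ be the set of points not sampled. Then $R_{\mathrm{rob}}(\ell,f_S)>1/2$, so some sampled point $x'$ has $\ell(\Phi f_S(x',-1),-1)>0$. Since $x'\notin S$, the pair $(f_S,x')$ has both required properties.
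\end{proof}

\subsection{Hiding a group element}
\label{subsecHidden}

We first construct kernels that read one bit of $z$ and mix slowly. We then run many copies in parallel, all reading the \emph{same} bit. This speeds up the mixing without increasing the number of bits read.

Call a function on $X\times G$ \emph{centered} if its average over the $G$-coordinate is identically zero.

\begin{lemma}
\label{lemSlow}
Let $G=UT_h$. Let $c_0$ and $\mathcal C$ be as in Lemma~\ref{lemCode}, and put $t=\lceil2N/c_0\rceil$. There are a finite probability space $X$ with $\log|X|\le N^{O(1)}$ and a set $X_0\subseteq X$ of probability at least $1-N^{O(1)}4^{-N}$ with the following property. For every $S\subseteq\mathcal C$, there are Markov kernels $M_{i,\beta}$ on $X\times G$, for $i\in[N]$ and $\beta\in\FF_2$. They are self-adjoint and positive semidefinite on $L_2$, they commute with left multiplication by $G$, and they satisfy the following.
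\begin{enumerate}
\item[(a)] If $z\in S$, then all the $M_{i,z_i}$ preserve a map $\theta_0:X\times G\to G$ that commutes with left multiplication.
\item[(b)] If $z\in\mathcal C\setminus S$ and $i_1,\dots,i_t$ take at least $(1-c_0)N$ distinct values, then every centered $F$ satisfies
\[
\bigl\|\ind_{X_0}M_{i_t,z_{i_t}}\cdots M_{i_1,z_{i_1}}F\bigr\|_2\le\bigl(1-N^{-O(1)}\bigr)\|F\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We build a graph whose edges carry permutations of $\FF^N\times G$, where $\FF$ is a field of characteristic $2$ with $N+1<|\FF|\le2N+2$. Crossing an edge backwards applies the inverse permutation. Some edges have a \emph{label} $i\in[N]$, and such an edge adds $z_i$ to a specified coordinate of the register $\xi\in\FF^N$. Unlabeled edges do not depend on $z$.

\emph{Step 1: Cycles that test membership.}
This step uses the interpolation identity of \citet{beaver}, in the manner of catalytic computation \citep{buhrman,cook}. Let $p$ be the multilinear polynomial that equals $0$ on $S$ and $1$ elsewhere on $\FF_2^N$. A polynomial of degree less than $|\FF|-1$ sums to zero over $\FF$. Hence
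\begin{equation}
\label{eqnInterp}
\sum_{\zeta\in\FF\setminus\{0\}}p(\zeta\xi+z)=p(z)\qquad\text{for all }\xi\in\FF^N .
\end{equation}
Fix an $\FF_2$-linear map $\chi:\FF\to\FF_2$ with $\chi(1)=1$. The elementary matrices in $G$ are involutions, and every element of $G$ is a product of at most $h^2$ of them.

For each elementary matrix $\tau$, attach a cycle to a common root vertex. For each $\zeta\ne0$ in turn, the edges of this cycle act on $(\xi,g)$ as follows:
\begin{enumerate}
\item multiply $\xi$ by $\zeta$;
\item add $z$ to $\xi$, using $N$ labeled edges;
\item multiply $g$ on the right by $\tau^{\chi(p(\xi))}$;
\item add $z$ to $\xi$ again, using $N$ labeled edges, and divide $\xi$ by $\zeta$.
\end{enumerate}
By \eqref{eqnInterp}, the whole cycle maps $(\xi,g)$ to $(\xi,g\tau^{p(z)})$.

\emph{Step 2: Detours around missing labels.}
We define two-terminal graphs $D_i^l$. The graph $D_i^0$ is a single edge labeled $i$. To form $D_i^{l+1}$, start with $D_i^l$. For each parity check of $\mathcal C$ that contains $i$, add in parallel the series composition of the graphs $D_{i'}^l$, over the other coordinates $i'$ of that check. Put $D_i=D_i^{\lceil\log_2N\rceil}$. This graph has size $N^{O(1)}$.

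For $z\in\mathcal C$, induction shows that the bits $z_{i'}$ sum to $z_i$ along every path between the terminals, and to zero along every closed walk. Now let $\mathcal A\subseteq[N]$ have size at least $(1-c_0)N$, and keep only the edges with labels in $\mathcal A$. By Lemma~\ref{lemCode}, the number of $i$ for which the terminals of $D_i^l$ are disconnected at least halves at each level. So the terminals of every $D_i$ remain connected.

Call the union of the cycles from Step 1 the \emph{block} of depth $0$. For $k<2N$, attach a fresh copy of $D_i$ in parallel to each edge of depth $k$ with label $i$. Its edges act on the same register coordinate as that edge. This copy is a block of depth $k+1$, and its edges and nonterminal vertices have depth $k+1$.

Let $L=N^{O(1)}$ bound the numbers of edges and of vertices in a block. There are at most $L^k$ blocks of depth $k$. Give each block, edge and vertex of depth $k$ the weight $\varpi=(2L)^{-k}$. Let $X$ consist of the pairs $(u,\xi)$, where the vertex $u$ has probability proportional to $\varpi_u$ and $\xi$ is uniform. Let $X_0$ be the set where $u$ has depth less than $2N$. The vertices of depth $2N$ have total weight at most $L4^{-N}$, so $X$ and $X_0$ have the stated properties. Neither depends on $S$.

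\emph{Step 3: The kernels.}
From a vertex $u$, the kernel $M_{i,\beta}$ crosses each incident edge $e$ that is unlabeled or labeled $i$ with probability $\varpi_e/(4L\varpi_u)$. It applies the permutation of $e$, with $\beta$ in place of $z_i$. Otherwise it stays in place.

A vertex $u$ of depth $k$ meets at most $L^{l+1}$ edges of depth $k+l$, and none of smaller depth. These edges have total weight at most $2L\varpi_u$. So the kernel stays in place with probability at least $1/2$. It is also reversible, and is therefore positive semidefinite. It commutes with left multiplication because every edge permutation does.

If $z\in S$, every closed walk induces the identity permutation. Transport a state to the root along any path, and let $\theta_0$ be its $G$-coordinate there. This proves (a).

\emph{Step 4: A Poincar\'e inequality.}
Let $z\in\mathcal C\setminus S$, let $|\mathcal A|\ge(1-c_0)N$, and let $F$ be centered. Write $M_i=M_{i,z_i}$. We show that
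\begin{equation}
\label{eqnPoincare}
\|\ind_{X_0}F\|_2^2\le N^{O(1)}\sum_{i\in\mathcal A}\langle F,(I-M_i)F\rangle .
\end{equation}
Let $F_u$ be the restriction of $F$ to the vertex $u$, with the uniform $L_2$-norm on $\FF^N\times G$. For an edge $e$ from $u$ to $u'$ with permutation $\Pi_e$, put $\Delta_e=\|F_u-F_{u'}\circ\Pi_e\|^2$. If $Z$ is the total weight of the vertices, then
\[
\langle F,(I-M_i)F\rangle=\frac1{4LZ}\sum_{e\text{ unlabeled or labeled }i}\varpi_e\Delta_e .
\]
Let $\mathcal E$ be the sum of $\varpi_e\Delta_e$ over all edges of depth less than $2N$. Each labeled edge among these has a detour in its own attached block. The detour has at most $L$ edges, uses only labels in $\mathcal A$, and induces the same permutation. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eqnDetour}
\mathcal E\le2L^2\sum_{e\text{ unlabeled or labeled in }\mathcal A}\varpi_e\Delta_e .
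\end{equation}

Since $p(z)=1$, the cycle for $\tau$ shows that right multiplication by $\tau$ moves $F_{\rm root}$ by at most $\sqrt{L\mathcal E}$. As $F$ is centered, it follows that $\|F_{\rm root}\|\le h^2\sqrt{L\mathcal E}$.

For a block $D$, let $m_D=\max_{u\in D}\|F_u\|^2$. If $D$ is attached to an edge of $D'$, then
\[
m_D\le2m_{D'}+2L\sum_{e\in D}\Delta_e .
\]
For the block of depth $0$, the same holds with $\|F_{\rm root}\|^2$ in place of $m_{D'}$. Let $\Gamma_k$ be the sum of $\varpi_Dm_D$ over the blocks of depth $k$. At most $L$ blocks are attached to each block, so
\[
\Gamma_{k+1}\le\Gamma_k+2L\sum_{e\text{ of depth }k+1}\varpi_e\Delta_e .
\]
Thus $\Gamma_k\le(2h^4+2)L\mathcal E$ for all $k<2N$. Finally, $Z\|\ind_{X_0}F\|_2^2\le L\sum_{k<2N}\Gamma_k$. Together with \eqref{eqnDetour}, this proves \eqref{eqnPoincare}.

\emph{Step 5: Contraction.}
Let $F^0=F$ have norm $1$. Put $F^l=M_{i_l}F^{l-1}$ and $\vartheta=1-\|F^t\|_2^2$. Since $0\preceq M_i\preceq I$, both $\|F^l-F^{l-1}\|_2^2$ and $\langle F^{l-1},(I-M_{i_l})F^{l-1}\rangle$ are at most $\|F^{l-1}\|_2^2-\|F^l\|_2^2$. These differences sum to $\vartheta$. Hence $\|F^t-F^{l-1}\|_2\le\sqrt{t\vartheta}$, and
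\[
\langle F^t,(I-M_{i_l})F^t\rangle\le4t\vartheta\qquad\text{for every }l.
\]
The function $F^t$ is centered, so \eqref{eqnPoincare} gives
\[
\|\ind_{X_0}F^t\|_2^2\le\min\{1-\vartheta,\ N^{O(1)}\vartheta\}\le1-N^{-O(1)} .
\]
This proves (b).
\end{proof}

It remains to spread one group element over many copies, so that no small set of copies reveals it. This is where we need a $2$-group. We use the fact that suitable polynomial maps into a nilpotent group form a group \citep{leibman}, which is elementary for $UT_h$.

\begin{proof}[Proof of Lemma~\ref{lemHidden}]
Choose $r\ge1$ with $2^r\le N^{O(1)}$ such that the factor in Lemma~\ref{lemSlow}(b), raised to the power $2^r$, is at most $e^{-N}$. Let $U=\FF_2^{rh}\setminus\{0\}$, so that $|U|\le N^{O(1)}$.

Let $\tilde G$ consist of the maps $\psi:\FF_2^{rh}\to G$ whose $(k,l)$ entry is a polynomial of degree at most $r(l-k)$, for all $k<l$. This set is closed under pointwise multiplication, so it is a group. Let $H$ be the normal subgroup on which $\psi(0)$ is the identity. We need two facts.
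\begin{enumerate}
\item[(i)] \emph{The restriction of $\psi$ to $U$ determines $\psi$.} Indeed, every entry has degree less than $rh$, so it sums to zero over $\FF_2^{rh}$.
\item[(ii)] \emph{If $U'\subseteq U$ has fewer than $2^r$ points and $g\in G$, then some $\psi\in\tilde G$ has $\psi(0)=g$ and is the identity on $U'$.} Indeed, the common kernel of $r$ random linear forms avoids $U'$ with positive probability. Its indicator has degree at most $r$. Let $\psi$ equal $g$ on this kernel and the identity elsewhere.
\end{enumerate}

Let $\Omega=(X\times G)^U$, with the product measure. The group $\tilde G$ acts by left multiplication on the $G$-coordinates, and $G$ acts through the constant maps. Let $\mathcal K$ be the kernel that applies a uniformly random element of $H$. Put $b=\lceil3\log(1/\delta)/c_0\rceil$, and define
\[
Q_{\bm i,\bm\beta}=M_{i_1,\beta_1}^{\otimes U}\cdots M_{i_b,\beta_b}^{\otimes U}\,\mathcal K .
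\]
Then $Q_z=\mathcal M^b\mathcal K$, where $\mathcal M=\E_iM_{i,z_i}^{\otimes U}$ is positive semidefinite and commutes with $\tilde G$.

Suppose $z\in S$. By (i), the group $\tilde G$ acts freely on $G^U$. So there is a map $\theta_1:G^U\to G$ with $\theta_1(\psi\bm g)=\psi(0)\theta_1(\bm g)$. Apply $\theta_0$ to each copy and then apply $\theta_1$. The resulting map $\theta$ satisfies (a).

Suppose $z\in\mathcal C\setminus S$. Given $F$ and $g$, put $F'(\omega)=\mathcal KF(g\omega)-\mathcal KF(\omega)$. Then $|F'|\le1$, the function $F'$ is invariant under $H$, and its average over $\tilde G$ is zero. It suffices to prove that $\|\mathcal M^bF'\|_2\le\delta$.

Decompose $F'=\sum_{U'\subseteq U}F'_{U'}$ orthogonally, where $F'_{U'}$ is centered in the copies in $U'$ and does not depend on the $G$-coordinates of the other copies. The corresponding projections commute with $\tilde G$. So each $F'_{U'}$ is invariant under $H$ and has zero average over $\tilde G$. If $|U'|<2^r$, then (ii) shows that $F'_{U'}$ is invariant under all of $\tilde G$, so it vanishes.

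Let $i_1,\dots,i_t$ be independent and uniform, and put $W=M_{i_t,z_{i_t}}\cdots M_{i_1,z_{i_1}}$. Then $\mathcal M^t=\E W^{\otimes U}$. The indices take fewer than $(1-c_0)N$ values with probability at most $2^N(1-c_0)^t\le e^{-N}$. Otherwise, Lemma~\ref{lemSlow}(b) applies. The operator $(\ind_{X_0}W)^{\otimes U}$ preserves the decomposition, and every nonzero component of $F'$ is centered in at least $2^r$ copies. Hence
\[
\|(\ind_{X_0}W)^{\otimes U}F'\|_2\le e^{-N}.
\]
Some copy lies outside $X_0$ with probability at most $N^{O(1)}4^{-N}\le e^{-N}$, and both $F'$ and $W^{\otimes U}F'$ are bounded by $1$. Combining these three estimates, we obtain, for large $N$,
\[
\langle F',\mathcal M^tF'\rangle\le3e^{-N}\le e^{-c_0t/3}.
\]
The spectral measure of $F'$ with respect to $\mathcal M$ is supported on $[0,1]$ and has mass at most $1$. Since $2b\le t$ for large $N$, H\"older's inequality gives
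\[
\|\mathcal M^bF'\|_2^2\le\langle F',\mathcal M^tF'\rangle^{2b/t}\le e^{-2c_0b/3}\le\delta^2 .
\]
This proves (b).
\end{proof}

\section{Discussion}
\label{secDisc}

We have located the limit of the function transformation method for $\ell_\infty$ perturbations. The tree transformation can be tightened to a linear program with no loss in the dependence on width or dimension. For one hidden layer, any improvement that holds on all replicas of even a single network destroys polylogarithmic sample complexity.

The results have several limitations. The constant $C(d,\eta)$ produced by our proof is very large, so Theorem~\ref{thmUpper} does not give numerically useful bounds. The exponent $\kappa$ in Theorem~\ref{thmLower} depends on the network and the accuracy, and we do not know whether the number of points can be made polynomial in $m$. The lower bound concerns guarantees that hold uniformly over the class; it does not rule out better guarantees for particular learning algorithms. Finally, although the upper bound holds at every depth, we prove optimality only for networks with one hidden layer. Identifying the tightest transformation for deeper networks remains open.

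\appendix

\section{Auxiliary lemmas}
\label{appAux}

We quote four standard results.

\begin{lemma}[\citealp{mohri}]
\label{lemGen}
Let $\ell$ take values in $[0,1]$ and be $1/\gamma$-Lipschitz in its first argument. Let $\mathcal H$ be a class of real functions of $(x,y)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
\[
\E\,\ell(h(x,y),y)\le\frac1n\sum_{i=1}^n\ell(h(x_i,y_i),y_i)+\frac2\gamma\rad(\mathcal H)+3\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
\end{lemma}

\begin{lemma}[\citealp{maurer}]
\label{lemMaurer}
Let $\mathcal H$ be a class of $\R^Q$-valued functions, and let $\varphi:\R^Q\to\R$ be $L$-Lipschitz in the Euclidean norm. Then, for independent uniform signs,
\[
\E\sup_{h\in\mathcal H}\sum_i\sigma_i\varphi(h(x_i))\le\sqrt2\,L\,\E\sup_{h\in\mathcal H}\sum_{i,k}\sigma_{ik}h_k(x_i).
\]
\end{lemma}

To bound the supremum of the absolute value, adjoin $0$ to $\mathcal H$ and apply the lemma to $\pm(\varphi-\varphi(0))$. This costs a factor of $2$ and an additive term $|\varphi(0)|\sqrt n$.

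\begin{lemma}[\citealp{zinkevich}]
\label{lemOGD}
Consider projected gradient descent with step size $\beta$ on a compact convex set of diameter $D$ in a Euclidean space. Against any sequence of $t_0$ linear losses whose gradients have norm at most $L$, its average regret is at most $D^2/(2\beta t_0)+\beta L^2/2$.
\end{lemma}

\begin{lemma}[Expander codes; \citealp{sipser}]
\label{lemCode}
There are absolute constants $\Delta$ and $c_0\in(0,1)$ with the following property. For all large even $N$, there is a linear code $\mathcal C\subseteq\FF_2^N$ defined by $N/2$ parity checks, each containing $2\Delta$ coordinates, with each coordinate in $\Delta$ checks. In every set of at most $c_0N$ coordinates, at least half of the members lie in a check that contains no other member of the set.
\end{lemma}

This follows from the existence of $(\Delta,2\Delta)$-biregular graphs in which every set of $k\le c_0N$ coordinates meets at least $3\Delta k/4$ checks. At least $\Delta k/2$ of those checks meet the set exactly once.

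\end{document}
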